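# Mixtures of Experts versus One-Hidden-Layer Networks: Polynomial Simulation and a Sharp Exponential Gap for Regular Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeevi, Meir and Adler conjectured that mixtures of experts (MEM) are a more general class than feedforward neural networks. We prove this, in terms of model size, for networks with one hidden layer. The setting is a stationary series with exponential tails and a predictor and log-density satisfying gradient bounds. For every such series, any network with $m$ units is matched within $\delta$ by a MEM with $m/\delta$ experts of unrestricted magnitude, up to a factor polynomial in the lag, the regularity constant and $\log(1/\delta)$. Conversely, there is such a series whose optimal predictor is a MEM with $n$ experts, and for which every network with small constant error needs $(\log n)^{\Omega(\sqrt n)}$ units. Neither result restricts the network weights, and both allow arbitrary locally bounded activations. For bounded constant experts and polynomially bounded gating and regularity constants, the order of the exponent is optimal. The method also determines the order of the exponent for uniform approximation of the maximum of $n$ numbers, at accuracies between $e^{-\sqrt n}$ and $n^{-12}$.

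# 1 Introduction

Zeevi, Meir and Adler [15] studied the mixture of experts model of Jordan and Jacobs [7] as a predictor for stationary time series. They showed that on Sobolev classes it attains the approximation rate obtained by Mhaskar [10] for networks with one hidden layer. Their argument needs only constant experts, which led them to conjecture that the MEM is the more general model.

Worst-case rates on a Sobolev class cannot settle this question, since they coincide. Set inclusion says little: bringing $m$ logistic units to a common denominator gives a MEM, but one with $2^m$ experts. What matters is how large each model must be to predict a given series as well as the other.

We answer this in both directions for the *regular* series of Definition 3.1. These include the stationary non-linear autoregressions with Gaussian noise and a bounded Lipschitz predictor.

* A MEM with unrestricted constant experts matches any one-hidden-layer network at polynomial cost (Theorem 3.1).
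* A network may need $(\log n)^{c\sqrt n}$ units to come within a constant of a MEM with $n$ bounded constant experts. This occurs for an exponentially mixing series of bounded variance, with the error measured under its own stationary law (Theorem 3.2).
* For bounded constant experts, and polynomially bounded gating and regularity constants, $(\log n)^{C\sqrt n}$ units always suffice at constant accuracy. We also determine the dependence on the accuracy over a range (Theorem 3.3 and Corollary 3.1).

# 2 Model Description

A MEM with $n$ experts and lag size $d$ has the predictor

$$f_n(x)=\sum_{j=1}^n g_j(x)\varphi_j(x),\qquad g_j(x)=\frac{e^{l_j(x)}}{\sum_{i=1}^n e^{l_i(x)}},\qquad x\in\mathbb R^d. \tag{1}$$

The *scores* $l_j$ and the *experts* $\varphi_j$ are affine. The coefficients of the scores are the *gating parameters*.

A *network with $m$ units* is any function

$$N(x)=\sum_{i=1}^m h_i(w_i^Tx), \tag{2}$$

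with $w_i\in\mathbb R^d$ and locally bounded Borel functions $h_i$. Each unit may have its own activation, and no weight is restricted. We write $\mathcal R(m,K)$ for the networks (2) in which every $h_i$ is a polynomial of degree at most $K$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We put $I_R=[-R,R]^d$.

# 3 Main results

## 3.1 Background

Let $\{X_t\}$ be strictly stationary, with $\mathrm E[X_t\mid X_{-\infty}^{t-1}]=f(X_{t-d}^{t-1})$. Let $\nu$ be the law of $X_{t-d}^{t-1}$, and let $\|\cdot\|$ be the norm of $L_2(\nu)$. The excess mean squared error of a predictor $N$ is $\|f-N\|^2$.

**Definition 3.1** *Let $\Lambda\ge2$. The series is $\Lambda$-regular if $\mathrm Ee^{|X_t|/\Lambda}\le2$, the law $\nu$ has a positive density $p$, and $f$ and $\log p$ are locally Lipschitz with*

$$|f(0)|\le\Lambda,\qquad |\nabla f(x)|,\ |\nabla\log p(x)|\le\Lambda(1+|x|)\quad\text{a.e.}$$

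For example, let $X_t=f(X_{t-d}^{t-1})+\sigma\varepsilon_t$, with standard Gaussian noise and $f$ bounded and Lipschitz. Given the earlier past, the density of $d$ consecutive values is a product of $d$ Gaussian factors. Its logarithmic gradient has norm at most $(1+\mathrm{Lip}f)(\sqrt d|x|+d\sup|f|)/\sigma^2$, and averaging over the past preserves this bound. The series is thus regular, with $\Lambda$ polynomial in $d,\sigma,1/\sigma,\sup|f|$ and $\mathrm{Lip}f$.

We shall twice use the Fejér polynomial $\psi_{k,s}$, defined by

$$\psi_{k,s}(k\sin^2\theta)=\Big(\frac{\sin s\theta}{s\sin\theta}\Big)^2.$$

It has degree $s-1$, and

$$\psi_{k,s}(0)=1,\qquad 0\le\psi_{k,s}(t)\le\min\{1,k/(s^2t)\}\quad(0<t\le k). \tag{3}$$

## 3.2 Objectives

We give the conjecture the following meaning. On every regular series, the MEM should attain the error of any network, up to $\delta$, with size polynomial in $m,d,\Lambda$ and $1/\delta$. The same statement with the two models interchanged should fail. Beyond proving both assertions, we wish to find the order of the failure.

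The obstacle in both directions is that the units in (2) may be very large and cancel one another. We therefore replace the network by ridge polynomials through a linear operation that depends only on the sum of the units.

## 3.3 Upper Bounds on the Number of Experts

**Lemma 3.1** (Ridge polynomials) *Let $R,S\ge1$ and $0<\eta\le1/2$. Let $B$ be the centred ball of radius $r=\sqrt d(R+1)$. There is a probability density $\kappa$ on $I_\eta$ such that, for every network $N$ with $m$ units, some $P\in\mathcal R(m,K)$ satisfies*

$$\sup_{I_R}|N*\kappa-P|\le e^{-S}\|N\|_{L_2(B)},\qquad K\le Cd^{5/2}RS\eta^{-1}\log(2dR/\eta).$$

*Here $L_2(B)$ refers to Lebesgue measure.*

PROOF: Let $\Pi$ be the orthogonal projection of $L_2(B)$ onto the polynomials of degree at most $K$. It preserves ridge functions (see [11]), for the following reason. For a unit vector $w$, the section $B\cap\{w^Tx=t\}$ is a ball of radius $\sqrt{r^2-t^2}$. The average over this section of a polynomial of degree at most $K$ is therefore a polynomial in $t$ of degree at most $K$. Let $\tilde h$ be the univariate projection of $h$ onto such polynomials, with the section volume as weight. Then $(h-\tilde h)(w^Tx)$ is orthogonal to all polynomials of degree at most $K$.

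It follows that $P=(\Pi N)*\kappa$ belongs to $\mathcal R(m,K)$. For $z\in I_R$ the function $\kappa_z=\kappa(z-\cdot)$ is supported in $B$, so

$$|N*\kappa(z)-P(z)|\le\|N\|_{L_2(B)}\,\|\kappa_z-\Pi\kappa_z\|_{L_2(B)}. \tag{4}$$

Take $\kappa=\kappa_1^{\otimes d}$, where $\kappa_1$ is the density of a sum of $s\ge2$ independent uniform variables on $[-\eta/s,\eta/s]$. Put $U=2s/\eta$. Then $\kappa_1\le U/4$ and $|\hat\kappa_1(\omega)|\le(U/(2|\omega|))^s$.

In the Fourier inversion formula, discard $|\omega|>U$ and replace $e^{i\omega x}$ by its Taylor polynomial of degree $\lceil12rU\rceil$. This gives a polynomial within $U2^{-s}$ of $\kappa_1$ on $[-2r,2r]$. Taking products, with $K=d\lceil12rU\rceil$, bounds the last factor in (4) by $dU^d(2r)^{d/2}2^{-s}$. This is at most $e^{-S}$ for $s=\lceil CdS\log(2dR/\eta)\rceil$. ∎

**Lemma 3.2** *Let the series be $\Lambda$-regular, $0<\delta\le1/2$ and $R\ge\Lambda\log(4d)$. For every network $N$ with $m$ units there is $P\in\mathcal R(m,K)$ with*

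$$\|(f-P)1_{I_R}\|\le\|f-N\|+\delta,\qquad K\le(dR)^C\delta^{-1}\log^2(2/\delta).$$

PROOF: If $\|f-N\|>\|f\|$, take $P=0$. Otherwise $\|N\|\le2\|f\|\le(dR)^C$, since $|f(x)|\le\Lambda(1+|x|)^2$.

On $B$, both $f$ and $\log p$ are Lipschitz with constant $L=\Lambda(1+r)$. Also $\nu(I_R)\ge1-2de^{-R/\Lambda}\ge1/2$. Hence $p\ge\frac12(2R)^{-d}e^{-2rL}$ on $B$, and so $\|N\|_{L_2(B)}\le\exp((dR)^C)$.

Apply Lemma 3.1 with $S=(dR)^C+\log(3/\delta)$. A shift by a vector in $I_\eta$ changes $f$ and $\log p$ on $I_R$ by at most $L\eta\sqrt d$. Write

$$f-P=(f-f*\kappa)+(f-N)*\kappa+(N*\kappa-P).$$

Minkowski's inequality gives

$$\|(f-P)1_{I_R}\|\le L\eta\sqrt d+e^{L\eta\sqrt d/2}\|f-N\|+\delta/3.$$

Now choose $\eta=\delta(dR)^{-C}$. ∎

**Theorem 3.1** (Mixtures match networks) *Let the series be $\Lambda$-regular and $0<\delta\le1/2$. For every network $N$ with $m\ge1$ units there is a MEM $f_n$, with constant experts of unrestricted magnitude, such that*

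$$\|f-f_n\|\le\|f-N\|+\delta,\qquad n\le\frac m\delta\,\big(d\Lambda\log(2/\delta)\big)^C.$$

PROOF: Take $R=C\Lambda\log(d\Lambda/\delta)$. The tail bound and the Cauchy–Schwarz inequality give $\|f1_{I_R^c}\|\le\delta/3$. Let $P$ be given by Lemma 3.2 with tolerance $\delta/3$.

In each ridge polynomial of $P$, replace $w_i^Tx$ by $(e^{\tau w_i^Tx}-1)/\tau$. For small $\tau$ the result is arbitrarily close to $P$ on $I_R$, and it has the form $E(x)=c_0+\sum_{j=1}^{mK}c_je^{a_j^Tx}$. Consider

$$\frac{E(x)}{1+\rho\sum_{j=1}^{mK}e^{a_j^Tx}+\sum_{i=1}^d\big(e^{\lambda(x_i-R)}+e^{\lambda(-x_i-R)}\big)}.$$

This is a MEM with $mK+2d+1$ constant experts, whose values are $c_0$, $c_j/\rho$ and $0$.

Fix $\rho>0$ so small that $E_\rho=E/(1+\rho\sum_je^{a_j^Tx})$ is within $\delta/6$ of $P$ on $I_R$. As $\lambda\to\infty$, the MEM converges boundedly and almost everywhere to $E_\rho1_{I_R}$, hence also in $L_2(\nu)$. A large $\lambda$ completes the proof. ∎

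## 3.4 Lower Bounds on the Number of Hidden Units

We begin with a statement on the integer lattice. Fix integers $k$ and $J$ with $k\le J\le e^{\sqrt k}$, and put

$$M=kJ,\qquad H=\sum_{j=1}^J\frac1j.$$

For $0\le t\le k/2$ define a probability law $a_t$ on $\mathbb Z$ by

$$a_t(z)=\frac1{2M}\quad(1\le z\le M),\qquad a_t(2M\pm j)=\frac{1\pm u}{4Hj}\quad(1\le j\le J),\qquad u=\frac{4t}k-1. \tag{5}$$

It gives mass $t/k$ to $\{z>2M\}$. Let $v$ be the law of the difference of two independent uniform elements of $\{1,\dots,M^2\}$. Finally, put $O(z)=1\{\max_iz_i\le2M\}$ for $z\in\mathbb Z^k$.

**Proposition 3.1** (Lattice bound) *There are absolute constants $k_0$ and $\varepsilon_1>0$ with the following property. Let $k\ge k_0$, $e^{-k/4}\le\varepsilon\le\varepsilon_1$, and $G\in\mathcal R(m,K)$ on $\mathbb R^k$. Put $\Delta(t)=\mathrm E_{a_t^{\otimes k}}|G-O|^2$, and suppose that*

$$\Delta(0)+\int_0^{k/2}\frac{\Delta(t)}{(1+t)^2}\,dt\le\varepsilon^2,\qquad \mathrm E_{v^{\otimes k}}G^2\le M^4. \tag{6}$$

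*Then*

$$\log\big(m(K+1)\big)\ge c\sqrt{k\log(1/\varepsilon)}\,\log\log J.$$

PROOF: The quantity $Q=\sum_zG(z)\prod_ia_t(z_i)$ is a polynomial in $u$, or equivalently in $t$. We show that a small $m$ forces it to be close to a polynomial of low degree, which (6) forbids.

*Step 1: a Fourier bound.* Allow complex $u$ in (5), with $|u|\le\rho:=H/4$. For $|\omega|\le\pi$,

$$|\hat a_t(\omega)|\le\frac1{2M}\Big|\sum_{z=1}^Me^{iz\omega}\Big|+\frac12+\frac18\Big|\sum_{j=1}^J\frac{\sin j\omega}j\Big|.$$

The sine sum is at most $\min\{2,J|\omega|\}$ in absolute value, the first bound being classical. If $|\omega|\ge2\pi/M$, the three terms are at most $1/4$, $1/2$ and $1/4$. Otherwise their sum is at most $1+1/k$.

Let $w(z)=1-|z|/M^2$. On the support of $a_t$ we have $0\le1/w-1\le6/M$, and $\sum_z|a_t(z)|\le J$. So the Fourier transform of $b=a_t/w$, extended by zero, is bounded by $1+7/k$. The Toeplitz matrix $\mathbf T=(b(x-y))_{1\le x,y\le M^2}$ therefore has operator norm at most $1+7/k$.

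*Step 2: a rank bound.* Consider the matrix $\mathbf G=(G(x-y))$, indexed by $x,y\in\{1,\dots,M^2\}^k$. By the binomial theorem, each ridge polynomial contributes rank at most $K+1$. The Frobenius norm of $\mathbf G$ is $M^{2k}(\mathrm E_{v^{\otimes k}}G^2)^{1/2}$. Its trace norm is thus at most $\sqrt{m(K+1)}\,M^{2k+2}$.

Each difference $z$ arises from $M^{2k}\prod_iw(z_i)$ pairs $(x,y)$. Hence

$$|Q|=M^{-2k}\big|\mathrm{Tr}(\mathbf G^T\mathbf T^{\otimes k})\big|\le A:=e^7M^2\sqrt{m(K+1)}\qquad(|u|\le\rho).$$

Let $Q_D$ be the Taylor polynomial of $Q$ of degree $D$ at $u=0$. For large $k_0$ we have $\rho\ge2$, and Cauchy's estimates give

$$|Q-Q_D|\le A\rho^{-D}\qquad(0\le t\le k/2). \tag{7}$$

*Step 3: a degree bound.* From now on we use the variable $t$. Put $T=\log(1/\varepsilon)\le k/4$ and $D=\lfloor\sqrt{kT}/10\rfloor$. Suppose that $A\rho^{-D}\le\varepsilon$.

Jensen's inequality gives $|Q(t)-(1-t/k)^k|^2\le\Delta(t)$. Also $(1-t/k)^k\le\varepsilon$ for $T\le t\le k/2$. By (6) and (7),

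$$Q_D(0)\ge1-2\varepsilon,\qquad\int_T^{k/2}\frac{Q_D(t)^2}{(1+t)^2}\,dt\le9\varepsilon^2.$$

Set $Y=Q_D\,\psi_{k,\lceil\sqrt k\rceil}$. By (3), $Y(0)\ge1-2\varepsilon$ and $\int_T^{k/2}Y^2\le36\varepsilon^2$. For small $\varepsilon_1$, the degree $D'$ of $Y$ satisfies $D'+1\le\sqrt{kT}/8$.

Expand $Y$ in Legendre polynomials $L_i$ on $[T,k/2]$, an interval of length $\ell\ge k/4$. In the standard coordinate the point $t=0$ is $-\cosh\alpha$, where $\cosh\alpha=1+2T/\ell$. Thus $\alpha\le4\sqrt{T/k}$. Using $|L_i(-\cosh\alpha)|\le e^{i\alpha}$ and Cauchy–Schwarz, we obtain

$$(1-2\varepsilon)^2\le36\varepsilon^2\sum_{i=0}^{D'}\frac{2i+1}\ell e^{2i\alpha}\le36\varepsilon^2\,\frac T{16}\,e^T\le3\varepsilon\log(1/\varepsilon).$$

This is false for small $\varepsilon_1$. Therefore $A>\varepsilon\rho^D$, that is,

$$\tfrac12\log\big(m(K+1)\big)\ge D\log\rho-T-2\log M-7.$$

We have $T\le\sqrt{kT}$ and $\log M\le2\sqrt k$. For large $k_0$ we also have $\log\rho\ge\frac12\log\log J$, and the first term dominates. ∎

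We now build a series whose own predictor is hard under its own stationary law. The laws (5) describe the magnitudes of the observations. The predictable part is carried by the signs, in such a way that no window of length $d$ reveals it.

**Theorem 3.2** (Networks do not match mixtures) *There are absolute constants $d_0$ and $\varepsilon_0>0$ with the following property. For all integers $d\ge d_0$ and $d\le J\le e^{\sqrt d/2}$ there is a stationary Markov process of order $d$ such that:*

1. *It is $J^C$-regular and exponentially $\alpha$-mixing, and $\mathrm EX_t^2\le11$.*
2. *Its optimal predictor $f$ is a MEM with $n=4d-2$ constant experts in $[-1,1]$ and gating parameters bounded by $J^C$.*
3. *For $e^{-d/5}\le\varepsilon\le\varepsilon_0$, every network (2) with $\|f-N\|\le\varepsilon$ has*

$$m\ge(\log J)^{c\sqrt{n\log(1/\varepsilon)}}.$$

PROOF: *The process.* Let $k=d-1$. Define a prior $\pi$ on lattice laws $\theta$ as follows. It gives mass $M^{-2}$ to $v$ and density $\frac12(1+t)^{-2}$ to the laws $a_t$, $0<t\le k/2$. The remaining mass, at least $1/4$, goes to $a_0$.

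Let $q_\theta$ be the density of $sz/M+\sigma\xi$. Here $z\sim\theta$, the sign $s$ is uniform, $\xi$ is standard Gaussian, the three are independent, and $\sigma=1/(4M\sqrt d)$. Every $q_\theta$ is even and gives mass at least $1/8$ to $\{|y|\ge1/2\}$. Hence

$$\mu_\theta:=\int y\tanh(y)\,q_\theta(y)\,dy\ge\frac1{40}.$$

List a window from oldest to newest as $x=(x_0,\dots,x_k)$. With $\lambda=4Mk$, put

$$F(x_1,\dots,x_k)=\Big(1+\sum_{i=1}^k\big(e^{\lambda(x_i-2)}+e^{\lambda(-x_i-2)}\big)\Big)^{-1},\qquad f(x)=\frac{\tanh x_0}{80}\,F(x_1,\dots,x_k).$$

Multiplying out the two denominators exhibits $f$ as a MEM with $2(2k+1)$ experts, each equal to $0$ or $\pm1/80$. Define a density on $\mathbb R^{d+1}$ by

$$\int\prod_{i=0}^dq_\theta(x_i)\Big[1+\frac{f(x_0,\dots,x_k)\tanh x_d}{\mu_\theta}\Big]\,\pi(d\theta). \tag{8}$$

The bracket is at least $1/2$. Its second term is odd in $x_0$ and odd in $x_d$. Integrating out either variable therefore leaves the same density

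$$p=\int q_\theta^{\otimes d}\,\pi(d\theta).$$

Thus the conditional law of $x_d$ given $x$ defines a stationary Markov process of order $d$, with window density $p$. By the definition of $\mu_\theta$, its conditional mean is exactly $f$.

Every $\theta$ gives mass at least $1/(2M^2)$ to $z=1$. The transition density is therefore bounded below by $1/(8M^2)$ times a fixed Gaussian density. Doeblin's condition holds after $d$ steps, so the process is exponentially mixing.

The density $p$ is a mixture of Gaussians with covariance $\sigma^2I$ and centres in $I_M$. Hence $|\nabla\log p(x)|\le(|x|+\sqrt dM)/\sigma^2$, and the tail condition holds with $\Lambda=CM$. Since $f$ is bounded and $C\lambda$-Lipschitz, the process is $J^C$-regular. Finally, $\mathrm EX_t^2\le9+M^{-2}M^2+\sigma^2\le11$.

*The lower bound.* Suppose $\|f-N\|\le\varepsilon$. Lemma 3.2, with $R=J^C\ge M+1$, gives $P\in\mathcal R(m,K)$ such that

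$$\|(f-P)1_{I_R}\|\le2\varepsilon,\qquad K\le(J/\varepsilon)^C.$$

Write $x_i=s_iz_i/M+\sigma\xi_i$ and $\zeta=(z_0,s,\xi)$. Let $\beta$ be the law of $\zeta$ under which $z_0$ is uniform on the integers of $[M/2,M]$, the signs are uniform, and $\xi$ is Gaussian conditioned on $|\xi|\le2\sqrt d$. The true law of $\zeta$ dominates $\frac3{16}\beta$ when $\theta=a_t$, and dominates $\frac3{16M}\beta$ when $\theta=v$. Given $\theta$, it is independent of $z=(z_1,\dots,z_k)$.

Averaging over $\beta$, we may therefore fix $\zeta$ so that

$$\mathrm E_{a_0^{\otimes k}}|f-P|^2+\int_0^{k/2}\frac{\mathrm E_{a_t^{\otimes k}}|f-P|^2}{(1+t)^2}\,dt+M^{-3}\,\mathrm E_{v^{\otimes k}}|f-P|^2\le C\varepsilon^2.$$

For this $\zeta$, each noise term is at most $1/(2M)$ in absolute value. All the points involved lie in $I_R$, and $|x_0|\ge1/4$. On the support of $a_t^{\otimes k}$ we have $|F-O|\le2ke^{-2k}\le\varepsilon$.

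As a function of $z$, the quotient $G=80P/\tanh x_0$ belongs to $\mathcal R(m,K)$. It satisfies (6) with $C\varepsilon$ in place of $\varepsilon$. Proposition 3.1 now gives the result, because $\log(K+1)\le C\log(J/\varepsilon)\le C\sqrt{k\log(1/\varepsilon)}$ is absorbed for large $d_0$. ∎

## 3.5 Matching Upper Bounds

**Theorem 3.3** (Networks for bounded mixtures) *Let $n,W\ge2$, $2^{-n}\le\varepsilon\le1/2$ and $Z=nW/\varepsilon$. For a MEM (1), let $\Omega$ be the set on which all $|l_j|\le W$ and all $|\varphi_j|\le1$. There is a logistic network $N$ with at most*

$$m_0=Z^C(\log Z)^{C\sqrt{n\log(1/\varepsilon)}}$$

*units such that $|f_n-N|\le\varepsilon$ on $\Omega$ and $|N|\le m_0$ everywhere. The same holds with rectified linear units.*

PROOF: *Step 1: a polynomial that selects rank zero.* Put $r=\lceil\log_2(8/\varepsilon)\rceil$, $s=\lceil\sqrt{8n/r}\rceil$, and

$$q(t)=\psi_{n,s}(t)^{r+2}\prod_{i=1}^r(1-t/i).$$

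Its degree is $D\le C\sqrt{n\log(1/\varepsilon)}$. In absolute value, the product is at most $1$ on $[0,r]$ and at most $(et/r)^r$ for $t>r$. By (3), $|q(t)|\le(e/8)^r(r/(8t))^2$ for $r<t\le n$. Consequently

$$q(0)=1,\qquad |q|\le1\ \text{ on }[0,n],\qquad\sum_{t=1}^n|q(t)|\le2^{-r}\le\varepsilon/8. \tag{9}$$

Expansion in Chebyshev polynomials shows that the coefficients of $y\mapsto q(ny)$ have absolute sum at most $C^D$.

*Step 2: the gate as a random maximum.* Let $\gamma_1,\dots,\gamma_n$ be independent standard Gumbel variables, and put $u_j=l_j(x)+\gamma_j$. The probability that $u_j$ is largest equals $g_j(x)$.

Set $\eta=\varepsilon/(8n^3)$ and $V=2W+\log(4/\eta)$. The differences $\gamma_i-\gamma_j$ are standard logistic. So for $x\in\Omega$, all gaps $|u_i-u_j|$ lie in $[\eta,V]$, except with probability at most $n^2\eta/2$.

Let $h$ be the $4V$-periodic indicator of $[0,2V]$, averaged over centred windows of length $\eta$. Let $\chi$ be the $4$-periodic triangular wave equal to $t$ on $[-1,1]$. Define

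$$\Phi_\gamma(x)=\sum_{j=1}^n\chi(\varphi_j(x))\;q\Big(\sum_{i\ne j}h(u_i-u_j)\Big).$$

When all gaps lie in $[\eta,V]$, the inner sums are a permutation of $0,\dots,n-1$, with $0$ at the largest $u_j$. In every case $|\Phi_\gamma|\le n$. By (9),

$$|f_n-\mathrm E_\gamma\Phi_\gamma|\le\varepsilon/4\quad\text{on }\Omega.$$

*Step 3: Fourier coefficients.* The $j$th Fourier coefficient of $h$ is $O(\min\{1/|j|,V/(\eta j^2)\})$. The absolute sum of these coefficients is thus at most $C\log Z$. The corresponding sum for $\chi$ is bounded.

Replace $h$ and $\chi$ by Fejér means of order $Z^C$. This enlarges neither their ranges nor their coefficient sums. It changes $\Phi_\gamma$ by at most $\varepsilon/4$, since $h$, $\chi$ and the restriction of $q$ to $[0,n]$ are $Z^C$-Lipschitz. For $q$ this is Markov's inequality for polynomials.

Absolute coefficient sums are submultiplicative. With $y(x)=(l_j(x),\varphi_j(x))_{j\le n}$, the modified function therefore has the form

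$$\mathrm E_\gamma\Phi_\gamma(x)=A\,\mathrm E\cos(\omega^Ty(x)+b),\qquad A\le Cn(C\log Z)^D.$$

Here $(\omega,b)$ is random, with $|\omega|_1\le Z^C$ and $0\le b\le2\pi$, and we may take $A\ge1$.

*Step 4: sampling.* Cover $[-W,W]^n\times[-1,1]^n$ by a grid of mesh $\varepsilon/(AZ^C)$. Apply Hoeffding's inequality at each grid point, and the Lipschitz bound between grid points. This shows that some average of $Cn(A/\varepsilon)^2\log(AZ)$ sampled cosines, multiplied by $A$, has uniform error at most $\varepsilon/4$.

On $\Omega$, each cosine is evaluated in an interval of length $Z^C$. There it is approximated within $\varepsilon/(4A)$ by a staircase of $AZ^C$ steep logistic units, with total output weight at most $Z^C$. Each step can equally be made from two rectified linear units. Adding the four errors proves the theorem. ∎

**Corollary 3.1** (The order of the gap) *Let $d,J,n$ be as in Theorem 3.2, and let $1/J\le\varepsilon\le\varepsilon_0$. Among all series with properties 1 and 2 of that theorem, the largest number of units needed to achieve $\|f-N\|\le\varepsilon$ is*

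$$(\log J)^{\Theta\left(\sqrt{n\log(1/\varepsilon)}\right)}.$$

*This holds both for logistic networks and for the general networks (2). For $J=d$ and $\varepsilon=\varepsilon_0$ it equals $(\log n)^{\Theta(\sqrt n)}$.*

PROOF: Theorem 3.2 gives the lower bound. For the upper bound, let $\Lambda=J^C$ bound the regularity constant and the gating parameters. Apply Theorem 3.3 with accuracy $\varepsilon/2$, taking for $W$ a large fixed power of $J$. Then

$$\nu(\Omega^c)\le2d\,e^{-W/(2d\Lambda^2)}\le\frac{\varepsilon^2}{4(m_0+1)^2},$$

so $\|f-N\|\le\varepsilon$. The factor $Z^C\le e^{C\sqrt n}$ is absorbed in the exponent. ∎

**Corollary 3.2** (The maximum) *Let $n$ be sufficiently large and $e^{-\sqrt n}\le\varepsilon\le n^{-12}$. The least number of units needed to approximate $\max_ix_i$ within $\varepsilon$, uniformly on $[-1,1]^n$, is*

$$\exp\Big(\Theta\big(\sqrt{n\log(1/\varepsilon)}\,\log\log(1/\varepsilon)\big)\Big).$$

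*This holds for logistic units, for rectified linear units, and for the general networks (2).*

PROOF: The MEM with $\varphi_j=x_j$ and $l_j=Wx_j$ is within $(\log n)/W$ of the maximum. Theorem 3.3, with $W=2(\log n)/\varepsilon$ and accuracy $\varepsilon/2$, gives the upper bound.

For the lower bound, let $N$ have uniform error at most $\varepsilon$. Take $k=n-1$, $J=\lfloor\varepsilon^{-1/12}\rfloor$, $R=M^2$ and $r=\sqrt n(R+1)$. The network $rN(x/r)$ is within $r\varepsilon\le2\varepsilon^{5/8}$ of the maximum on the ball of radius $r$.

Apply Lemma 3.1 to it in dimension $n$, with $\eta=\varepsilon$ and $S=Cn\log(1/\varepsilon)$. We obtain $P\in\mathcal R(m,K)$, with $K\le\varepsilon^{-C}$, that is within $\sqrt\varepsilon/4$ of the maximum on $I_R$. The function

$$G(z)=P(z,2M+1)-P(z,2M)$$

belongs to $\mathcal R(m,K)$ on $\mathbb R^k$. It is within $\sqrt\varepsilon/2$ of $O(z)$ at all lattice points of $[-R,R]^k$. Proposition 3.1 applies with accuracy $\sqrt\varepsilon$, and $\log(K+1)\le C\sqrt n$ is absorbed. ∎

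## 3.6 Comments

Theorems 3.1 and 3.2 establish the conjecture in the form given in Section 3.2. Both use only constant experts. The advantage of the MEM thus comes from the normalization in the gate, and is present even without local autoregressive terms. This is consistent with the equivalence found in [15], which concerns worst-case rates over a Sobolev class.

Theorem 3.1 holds series by series, so it transfers any network approximation rate. If networks attain error $O(m^{-a})$ on a regular series, mixtures attain $O(n^{-a/(1+a)})$ up to logarithmic factors. The lag does not enter the new exponent unless it enters $a$.

Some limits should be kept in mind. The experts constructed in Theorem 3.1 can be very large, and we claim no bound on them. The mixing rate in Theorem 3.2 depends on $d$ and $J$. The absolute constants are not optimized. All the results concern approximation by one hidden layer with a linear output, and they do not address deeper networks or training.

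## 3.7 Comparison

The construction of polynomials from gating functions with small slopes goes back to [16], and for sigmoidal units to work such as [10]. The added ingredient in Theorem 3.1 is the reduction of an arbitrary network to equally many ridge polynomials under the stationary law. He et al. [6] show that gating produces functions outside the finite linear span of the experts. That result concerns exact representation, whereas ours concern the size needed for approximation.

The closest lower bounds come from depth separation. Eldan and Shamir [5] allow unrestricted weights, but use a radial target and a heavy-tailed input law. Daniely [4] and Safran, Reichman and Valiant [14] assume exponentially bounded weights. In these works the hard target is computed by a network with two hidden layers, rather than by a single softmax gate.

For the maximum, Safran, Reichman and Valiant [13] prove that accuracy $n^{-c\ell}$ requires width $n^\ell$. Their bound is in mean square under the uniform law, with exponentially bounded weights. Corollary 3.2 concerns the stronger uniform norm. For that norm it needs no weight restriction and gives matching orders in the exponent.

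Several ideas come from communication complexity. Bounding a symmetrized average by a trace norm, and then approximating it by a polynomial, is the method of Razborov [12]. The gain from an inner function of small discrepancy is a principle of composition theorems such as those of Lee and Zhang [9]. The small discrepancy of comparison appears in Braverman and Weinstein [2], and the kernel $1/j$ in (5) is the classical discrete Hilbert kernel.

In the upper bound, selection polynomials of degree $O(\sqrt{n\log(1/\varepsilon)})$ originate in [8] and [3]. The Gumbel representation of the softmax is classical. The sampling step is Maurey's, as used for networks by Barron [1].

# 4 Discussion

Two models with the same worst-case approximation rate can differ greatly on individual series. On regular series, a mixture with unrestricted experts is never more than polynomially larger than a one-hidden-layer network of comparable accuracy. A network, on the other hand, can require $(\log n)^{\Theta(\sqrt n)}$ units to imitate $n$ bounded constant experts with polynomially bounded gates.

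Two questions remain. The series in Theorem 3.2 has strongly dependent magnitudes, and we do not know how large the gap can be when $\nu$ is Gaussian. We also do not know the order of the gap for bounded predictors whose individual experts are unbounded.
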